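# The Trade-off between Theory Size and Revisions in the Incremental Synthesis of a Datalog Clause under Object Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** An incremental system revises its theory whenever it misclassifies an example. This paper determines, up to a constant factor in the exponent, the worst-case number of revisions when clauses are matched under object identity and the theory holds at most $t$ clauses. The target is one constant-free, linked, definite clause with at most $n$ variables, over a fixed vocabulary of maximum arity $a\ge2$. Examples have at most $n$ constants. The system is deterministic, has unlimited computing time, learns only from its errors, and invents no predicates. For some constant $\gamma>0$ and all $1\le t\le2^{\gamma n^a}$, the optimal number of revisions is

$$\exp\Theta\!\left(\frac{n^{a+1}\ln n}{n\ln n+\ln t}\right),$$

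whether or not the theory may contain negated literals. The best simultaneous bound on clauses and revisions is therefore $\exp\Theta(\sqrt{n^{a+1}\ln n})$. Both quantities become polynomial if object identity is replaced by θ-subsumption, or if one level of invented predicates is allowed.

## 1. Introduction

A theory that is built from a stream of examples has two costs: the space it occupies, and the number of times it turns out to be wrong. One can be traded for the other, since a larger theory can hedge among more explanations of the data.

Semeraro et al. (1998) developed a framework for this kind of synthesis under *object identity*, the assumption that different terms of a clause denote different objects. Their system, INCR/H, reacts to two kinds of error:

- after an *omission* error, it generalizes the theory;
- after a *commission* error, it specializes the theory, moving to negated literals if positive ones fail.

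They advocate object identity because it admits ideal refinement operators, which θ-subsumption does not. Ideality ensures that every refinement can be reached, but it does not say how many errors are made before the right one is found. We therefore ask: *if the target is a single clause and the theory may hold $t$ clauses, how many revisions does the best possible system need?*

We answer this for a deterministic, computationally unbounded system that invents no predicates. The vocabulary is fixed and has maximum arity $a\ge2$, and $n$ bounds the number of terms in the target and in each example. Throughout the range $n!\le t\le2^{\gamma n^a}$, the optimal worst-case number $R$ of revisions satisfies

$$\ln t\cdot\ln R=\Theta(n^{a+1}\ln n).$$

For smaller $t$ it is $2^{\Theta(n^a)}$, so up to a constant in the exponent nothing beats trying all clauses in turn. Negated literals do not improve these bounds. Under θ-subsumption, by contrast, polynomial theories and polynomially many revisions suffice. The difference lies in conjunction. Under θ-subsumption the conjunction of $s$ clause bodies is one clause body. Under object identity we need about $(n!)^{s-1}$ clauses to express it, and our lower bound shows that no other use of that much space is essentially better.

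The model is that of equivalence queries [Angluin, 88], or mistake bounds [Littlestone, 88]. The study of conjunctive concepts under one-to-one matching goes back to Haussler (1989), who proved computational hardness results and showed that version spaces can have exponentially large boundaries. Computational hardness under θ-subsumption is reviewed and strengthened in [ten Cate et al., 24]. Those results concern running time, whereas our bounds concern information and are unconditional. Positive results for systems that may also ask membership queries appear in [Khardon, 99; ten Cate et al., 24]. The closest earlier trade-offs between the number and the size of hypotheses that we know of concern propositional DNF formulas [Hellerstein & Raghavan, 05; Hellerstein et al., 12].

Sections 2 and 3 fix the language and the cost measure. Section 4 gives the synthesis algorithms, and Section 5 the lower bound. Section 6 combines them and draws the consequences for incremental systems. Proofs are collected in the Appendix.

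## 2. The Representation Language

We fix a finite vocabulary of body predicates with maximum arity $a\ge2$, and a unary head predicate $p$ outside it. Hidden constants depend only on the vocabulary, and $n$ is always sufficiently large.

An *$n$-example* is a ground definite clause with head predicate $p$, body over the vocabulary, and at most $n$ distinct constants. A clause is *linked* if every body literal is connected to the head by a chain of shared terms. We write $L_n$ for the set of constant-free, linked, definite clauses with head $p(y_1)$, body over the vocabulary, and variables among $y_1,\dots,y_n$.

A *theory* is a finite set of clauses with head predicate $p$ and bodies over the vocabulary. Its clauses may have any length and may contain constants and negated literals. We write $D^+$ for the clause $D$ without its negated body literals.

**Definition 1 (Coverage under object identity).** A clause $D$ *covers* an example $E$ if there is a substitution $\sigma$ for the variables of $D^+$ such that:

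1. distinct terms of $D^+$ become distinct constants;
2. $\mathrm{head}(D)\sigma=\mathrm{head}(E)$ and $\mathrm{body}(D^+)\sigma\subseteq\mathrm{body}(E)$;
3. the negated literals of $D\sigma$ succeed on $\mathrm{body}(E)$ by negation as failure.

A theory covers $E$ if one of its clauses does.

The only property of condition 3 that we use is that, for fixed $\sigma$, it remains true when facts are deleted from $E$. Any treatment of variables local to a negated literal that has this property is allowed.

Let $F$ be the number of ground atoms over the vocabulary and $n$ given constants, and put $\Lambda=n+F=\Theta(n^a)$. Then $|L_n|\le2^F<e^\Lambda$. Up to renaming of constants, there are at most $n2^F<e^\Lambda$ different $n$-examples.

## 3. Revision Complexity Basics

A target $C\in L_n$ is hidden. An example is *positive* if $C$ covers it, and *negative* otherwise. A theory makes an *omission error* on a positive example that it does not cover, and a *commission error* on a negative example that it covers.

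**Definition 2 (Synthesizer).** A *synthesizer* is a deterministic strategy that knows $n$ and outputs an initial theory. In each round it receives an $n$-example on which its current theory errs, and outputs a revised theory. It may remember all earlier examples and compute without limit.

**Definition 3 (Revision complexity).** $R(n,t)$ is the least $m$ such that some synthesizer, for every target in $L_n$ and every choice of examples, outputs only theories with at most $t$ clauses and makes at most $m$ errors.

A revision may be arbitrary. Lower bounds on $R(n,t)$ therefore apply to every choice of refinement operators and search heuristics.

## 4. Synthesis by Approximate Majority

Let $V$ be the set of targets that agree with the examples seen so far. A theory that followed the majority vote of $V$ would halve $V$ at each error, but it might be very large. Bshouty et al. (1996) replace such a vote by a small formula over randomly sampled members of $V$. The next proposition is their sampling argument, with the size of the formula left as a parameter. For an integer $s\ge1$, put $\delta_s=e^{-\Lambda/s}/s$.

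**Definition 4 (Acceptance).** An $s\times s$ array of clauses *accepts* an example if, in some row, every clause covers it.

**Proposition 1.** For every nonempty $V\subseteq L_n$ and every $s\ge1$, there is an $s\times s$ array of members of $V$ such that, for every $n$-example $E$:

- (a) if the array accepts $E$, at least $\delta_s|V|$ members of $V$ cover $E$;
- (b) otherwise, at least $\delta_s|V|$ members of $V$ do not cover $E$.

To turn a row into a theory, we overlay its clauses in all possible ways. This is the usual construction of common specializations under one-to-one matching (cf. [Haussler, 89]).

**Proposition 2.** For $C_1,\dots,C_s\in L_n$, there is a set of at most $((n-1)!)^{s-1}$ clauses of $L_n$ that covers an $n$-example if and only if every $C_i$ covers it.

Apply Proposition 2 to each row of the array of Proposition 1, and let $T_s(V)\subseteq L_n$ be the union of the results. This theory covers exactly the accepted $n$-examples.

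**Algorithm 1**

```
V := L_n;  T := T_s(V);
foreach example E on which T errs do
    remove from V the clauses that misclassify E;
    T := T_s(V)
```

**Proposition 3.** Algorithm 1 makes at most $\Lambda s\,e^{\Lambda/s}$ errors. Each of its theories has at most $(n!)^{s-1}$ clauses and classifies all earlier examples correctly.

Algorithm 1 rebuilds its theory after each error. The following variant only generalizes after an omission error, and only specializes after a commission error. Here $\mathrm{gen}(E)\in L_n$ is the linked part of $E$, with its constants replaced by distinct variables.

**Algorithm 2**

```
V := L_n;  T := { };
foreach example E on which T errs do
    remove from V the clauses that misclassify E;
    if E is positive then T := T ∪ T_s(V) ∪ { gen(E) }
    else remove from T the clauses that cover E
```

**Proposition 4.** For $s=\lceil\sqrt{\Lambda/\ln n!}\,\rceil$, the number of errors of Algorithm 2 and the number of clauses in each of its theories are $\exp O(\sqrt{n^{a+1}\ln n})$. Each theory classifies all earlier examples correctly.

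## 5. Hard Targets

The lower bound follows the scheme of *approximate fingerprints* [Angluin, 90]: each small theory is refuted by an example that rules out very few targets. Our positive examples are complete structures from which some facts are missing. A long clause is likely to need one of the missing facts. A short clause, once grounded, is a negative example for almost every target.

The difficulty is to make the targets themselves avoid the missing facts. This is a hypergraph packing problem. Bollobás, Janson and Scott (2017) proved that two random $a$-uniform hypergraphs with densities bounded away from 1 pack with high probability when the product of their densities is a small multiple of $\ln n/n^{a-1}$. We work at the same threshold and, like them, match vertices whose neighbourhoods do not collide.

High probability is not enough here, because each positive example could still rule out too large a share of the targets. We need two large families in which *every* pair is compatible. On the other hand, it is enough for us to match a constant fraction of the vertices.

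Let $k$ be the largest multiple of 16 with $(a+2)k+1\le n$, so that $k=\Theta(n)$. Put

$$X=[k]^{a-1},\qquad K=k^{a-1},\qquad M=2k^a,\qquad b=\tfrac1{10}\log_2k,\qquad\kappa=10\cdot2^a.$$

**Definition 5 (Table).** A *table* is a map $A:[k]\times X\to\{-1,0,1\}$. An *entry* is a tuple $(v,x)\in[k]^a$ with $A(v,x)\ne0$. Its *row* is $v$, its *column* is $x$, and its *block* is $x_1$. For $0<\rho\le1$, the distribution $\mu_\rho$ chooses all values independently: $0$ with probability $1-\rho$, and each of $\pm1$ with probability $\rho/2$.

Permutations $\pi=(\pi_1,\dots,\pi_{a-1})$ of $[k]$ act on columns coordinatewise.

**Definition 6 (Fitting tables).** Given $\pi$ and $z\in\{\pm1\}^k$, row $v$ of $A$ is *compatible* with row $u$ of $B$ if

$$z_{x_1}A(v,x)B(u,\pi x)\ne1\quad\text{for all }x\in X.$$

The tables *fit* if, for some $\pi$ and $z$, there is a matching of $k/16$ compatible pairs of rows.

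For $S,S':X\to\{-1,0,1\}$, let $w(S,S')=\prod_x(1-S(x)S'(x))$ if $S$ and $S'$ are both nonzero on at most $b$ columns. Otherwise let $w(S,S')=0$.

**Definition 7 (Regularity).** A table $A$ is *$\rho$-regular* if:

- (R1) it has at most $10\rho k^a$ entries;
- (R2) for every set $I$ of the $a$ coordinates, at most $\kappa\rho^2k^{2a-|I|}$ ordered pairs of distinct entries agree on $I$;
- (R3) $\sum_v w(S,A(v,\cdot))\le2k$ for every $S$ with at most $k^{2/3}$ nonzero values.

**Proposition 5.** Let $k$ be sufficiently large in terms of $a$, and let $\rho,\lambda\in(0,1]$.

- (a) A table drawn from $\mu_\rho$ is $\rho$-regular with probability at least $1/2$.
- (b) If $\rho\lambda K\le b/10^4$, every $\rho$-regular table fits every $\lambda$-regular table.

We now encode tables with one predicate $r$ of arity $a$. Take the following $(a+1)k+1$ variables, where $v,j\in[k]$ and $\varepsilon=\pm1$:

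$$y,\qquad y^0_v,\qquad y^1_{j,\varepsilon},\qquad y^i_j\quad(2\le i\le a-1).$$

Write $\bar y(x,\varepsilon)=(y^1_{x_1,\varepsilon},y^2_{x_2},\dots,y^{a-1}_{x_{a-1}})$. Define constants $c,c^0_u,c^1_{j,\varepsilon},c^i_j$ and tuples $\bar c(x,\varepsilon)$ in the same way, except that $u$ ranges up to $31k/16$. The $15k/16$ constants $c^0_u$ with $u>k$ are *spare*. There are at most $n$ constants in all.

**Definition 8 (Target and example of a table).** The clause $C_A$ has head $p(y)$. Its body consists of:

- the *links* $r(y,y',\dots,y')$, for every variable $y'\ne y$;
- the literals $r(y^0_v,\bar y(x,A(v,x)))$, for every entry $(v,x)$ of $A$.

The example $P_B$ has head $p(c)$. Its body consists of:

- the links $r(c,c',\dots,c')$, for every constant $c'\ne c$;
- all facts $r(c^0_u,\bar c(x,\varepsilon))$, except those with $u\le k$ and $B(u,x)=\varepsilon$.

Up to renaming, $C_A\in L_n$. Call a clause *long* if it has more than $31M/32$ distinct positive body literals, and *short* otherwise.

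**Proposition 6.**

- (a) If $A$ and $B$ fit, then $C_A$ covers $P_B$.
- (b) For every long clause $D$, $\;\mu_\lambda\{B:D\text{ covers }P_B\}\le n!\,e^{-\lambda M/128}$.
- (c) For every short $n$-example $N$, $\;\mu_\rho\{A:C_A\text{ covers }N\}\le n!\,e^{-\rho M/64}$.

Thus $\lambda$ determines how large a theory can be refuted, and $\rho$ determines how many rounds the targets survive. Proposition 5 bounds their product, and this gives the trade-off. Write

$$\Phi(n,t)=\frac{n^{a+1}\ln n}{n\ln n+\ln t}.$$

**Proposition 7.** There is $\gamma\in(0,1]$ such that $\ln R(n,t)=\Omega(\Phi(n,t))$ for all $1\le t\le2^{\gamma n^a}$.

## 6. Application to Incremental Systems

The bounds of the last two sections match.

**Theorem 1.** For every fixed vocabulary of maximum arity $a\ge2$, there is $\gamma>0$ such that

$$\ln R(n,t)=\Theta\!\left(\frac{n^{a+1}\ln n}{n\ln n+\ln t}\right)$$

uniformly for $1\le t\le2^{\gamma n^a}$. The upper bound uses only constant-free, linked, definite clauses. The lower bound holds even if theories contain constants and negated literals.

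Some restriction on $t$ of this order is necessary. With $s=\Lambda$, Algorithm 1 makes $O(n^{2a})$ errors, and its theories are subsets of $L_n$, so they have $2^{O(n^a)}$ clauses.

**Corollary 1.** In the setting of Theorem 1:

- (a) if $t\le n^{O(n)}$, then $R(n,t)=2^{\Theta(n^a)}$;
- (b) $\min_{t\ge1}\max\{t,R(n,t)\}=\exp\Theta(\sqrt{n^{a+1}\ln n})$;
- (c) a synthesizer that starts from the empty theory and adds at most one clause per revision makes $\exp\Omega(\sqrt{n^{a+1}\ln n})$ errors in the worst case.

Part (c) applies however the existing clauses are generalized or specialized, including by the change to negated literals of [Semeraro et al., 98]. By Proposition 4, the bound in (b) is attained by a system that generalizes only on omission errors and specializes only on commission errors. For binary predicates its exponent is $n^{3/2}\sqrt{\ln n}$.

The exponential cost arises because object identity applies to a whole clause. It disappears once different parts of a body can be matched independently.

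**Proposition 8.** In each of the following variants of the model, theories of total size polynomial in $n$ and $O(n^{2a})$ revisions suffice:

- (a) target and theory are both matched by θ-subsumption, that is, without condition 1 of Definition 1;
- (b) the target is matched under object identity, and the theory consists of ordinary Datalog clauses with explicit inequations;
- (c) object identity is kept everywhere, and the theory may use one level of invented unary predicates.

## 7. Conclusions and Future Work

For a single target clause under object identity, and without predicate invention, we have determined up to a constant in the exponent how theory size trades against revisions, for up to $2^{\gamma n^a}$ clauses. Of two natural changes of representation, negation leaves this trade-off intact, while predicate invention makes both costs polynomial.

The bounds concern adversarial examples, so they do not conflict with the experiments in [Semeraro et al., 98]. Our algorithms economize on clauses and errors, and we make no claim about their running time. Two questions remain open: how the number of revisions falls to a polynomial as $\ln t$ passes through $\Theta(n^a)$, and what the trade-off becomes when the examples are sparse.

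## Appendix

**Proof (Proposition 1)**

Fill the array with independent uniform members of $V$. Fix $E$, and let $f$ be the fraction of $V$ that covers it.

Condition (a) can fail only if $f<\delta_s$. In that case the array accepts $E$ with probability at most $sf^s\le(s\delta_s)^s=e^{-\Lambda}$.

Condition (b) can fail only if $1-f<\delta_s$. In that case each row contains a clause not covering $E$ with probability at most $s\delta_s$, so all rows do with probability at most $(s\delta_s)^s=e^{-\Lambda}$.

The two cases are exclusive, since $\delta_s\le1/2$. Coverage by constant-free clauses is invariant under renaming of constants. A union bound over fewer than $e^\Lambda$ examples therefore completes the proof. q.e.d.

**Proof (Proposition 2)**

Take all clauses

$$p(y_1)\leftarrow\mathrm{body}(C_1),\ \mathrm{body}(C_2)\tau_2,\ \dots,\ \mathrm{body}(C_s)\tau_s,$$

where each $\tau_i$ is a permutation of $y_1,\dots,y_n$ fixing $y_1$. They belong to $L_n$. Each contains a renamed copy of every $C_i$, so if it covers $E$, every $C_i$ does.

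Conversely, let each $C_i$ cover $E$ through $\sigma_i$. Choose a set $U$ of exactly $n$ constants containing those of $E$, and extend each $\sigma_i$ to a bijection from $\{y_1,\dots,y_n\}$ to $U$. The permutation $\tau_i=\sigma_1^{-1}\circ\sigma_i$ fixes $y_1$, and the corresponding clause covers $E$ through $\sigma_1$. q.e.d.

**Proof (Proposition 3)**

We have $|T_s(V)|\le s((n-1)!)^{s-1}\le(n!)^{s-1}$. Every member of $V$ classifies the earlier examples correctly, and hence so does the array.

By Proposition 1, each error removes at least a fraction $\delta_s$ of $V$. The target is never removed. After $m$ errors, therefore, $1\le e^\Lambda(1-\delta_s)^m$, which gives $m\le\Lambda/\delta_s=\Lambda s\,e^{\Lambda/s}$. q.e.d.

**Proof (Proposition 4)**

If $E$ is positive, the target, being linked, maps injectively into the linked part of $E$. So $\mathrm{gen}(E)$ covers $E$, covers only positive examples, and is never removed. Clauses added from $T_s(V)$ cover no earlier negative example. Hence each theory is correct on all earlier examples.

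Let $V_i$ be the value of $V$ just after the $i$-th omission error, and suppose that another omission error follows. There are two cases.

- Some clause of $T_s(V_i)$ was removed in between. Then $T_s(V_i)$ covers a negative example received in that interval.
- No such clause was removed. Then $T_s(V_i)$ fails to cover the new positive example.

In either case Proposition 1 gives $|V_{i+1}|\le(1-\delta_s)|V_i|$. Thus there are at most $1+\Lambda/\delta_s$ omission errors, and at most $(1+\Lambda/\delta_s)(1+(n!)^{s-1})$ insertions of clauses. Each commission error removes a clause, so the latter number also bounds the commission errors.

For the given $s$, both $\Lambda/s$ and $(s-1)\ln n!$ are at most $\sqrt{\Lambda\ln n!}=O(\sqrt{n^{a+1}\ln n})$, and $\Lambda s$ is polynomial in $n$. q.e.d.

**Proof (Proposition 5)**

*(a)* The expected number of entries is $\rho k^a$. The expected number of ordered pairs of distinct entries agreeing on $I$ is at most $\rho^2k^{2a-|I|}$. By Markov's inequality, (R1) fails with probability at most $1/10$, and (R2) with probability at most $2^a/\kappa=1/10$.

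Fix $S$. The $k$ variables $w(S,A(v,\cdot))$ are independent and lie in $[0,2^b]=[0,k^{1/10}]$. Each has mean at most 1, because the untruncated product is nonnegative and has mean 1. By [Hoeffding, 63], a sum of $k$ independent variables in $[0,H]$ exceeds its mean by $d$ with probability at most $\exp(-2d^2/(kH^2))$. So our sum exceeds $2k$ with probability at most $\exp(-2k^{4/5})$. There are at most $(2K+1)^{k^{2/3}}$ choices of $S$. Hence (R3) fails with probability $o(1)$, uniformly in $\rho$.

*(b)* Let $A$ be $\rho$-regular and $B$ be $\lambda$-regular. Choose $\pi_1,\dots,\pi_{a-1}$ and $z$ independently and uniformly. A *clash* is a pair $(\alpha,\beta)$ consisting of an entry $\alpha=(v,x)$ of $A$ and an entry $\beta=(u,\pi x)$ of $B$. It belongs to the row pair $(v,u)$ and lies in block $x_1$. Clashes depend only on $\pi$. All estimates below are uniform in $\rho$ and $\lambda$.

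*(counting clashes)* By (R1), the expected number of clashes is at most

$$100\rho\lambda k^{2a}/K=100(\rho\lambda K)k^2\le bk^2/100.\tag{1}$$

Next, count ordered pairs of clashes $(\alpha,\beta),(\alpha',\beta')$ in the same block such that $\alpha\ne\alpha'$, $\beta\ne\beta'$, and $\alpha,\alpha'$ share a row. Let $I$ be the set of column coordinates on which $\alpha$ and $\alpha'$ agree, and let $i=|I|$. Since they share a block, $i\ge1$. The entries $\beta,\beta'$ must agree on exactly the same column coordinates. For four such entries, both clashes occur with probability

$$k^{-i}\,(k(k-1))^{-(a-1-i)}\le2^ak^{i-2a+2}.$$

By (R2), there are at most $\kappa\rho^2k^{2a-i-1}$ choices of $(\alpha,\alpha')$ and at most $\kappa\lambda^2k^{2a-i}$ choices of $(\beta,\beta')$. Summing over $I$, the expected number of these pairs of clashes is at most

$$\sum_I2^a\kappa^2(\rho\lambda K)^2k^{3-|I|}=O(b^2k^2).\tag{2}$$

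If $\beta,\beta'$ must also share a row, (R2) saves another factor $k$, and the expected number is

$$O(b^2k).\tag{3}$$

Finally, count ordered pairs of clashes $(\alpha,\beta),(\alpha,\beta')$ with $\beta\ne\beta'$. Here $\beta$ and $\beta'$ share a column, so the expected number is at most

$$10\rho k^a\cdot\kappa\lambda^2k^{a+1}/K=10\kappa(\rho\lambda K)\lambda k^3=O(b\lambda k^3).\tag{4}$$

*(good pairs)* Call a row of $A$ *heavy* if $\lambda>k^{-1/2}$ and the row has more than $k^{2/3}$ entries. When $\lambda>k^{-1/2}$, the number of heavy rows is at most $10\rho Kk^{1/3}\le bk^{5/6}$. Define heavy rows of $B$ in the same way, under the condition $\rho>k^{-1/2}$. The same bound holds for them.

A row pair is *good* if neither row is heavy, it has at most $b$ clashes, and its clashes lie in distinct blocks. Two different clashes of one row pair differ in both components, so (3) bounds the expected number of violations of the last condition. Together with (1), this shows that the expected number of good pairs is at least

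$$k^2-2bk^{11/6}-k^2/100-O(b^2k)\ge0.9k^2.$$

For a good pair, put

$$W(v,u)=\prod_{x\in X}\bigl(1-z_{x_1}A(v,x)B(u,\pi x)\bigr),$$

and put $W(v,u)=0$ for all other pairs. Then $0\le W\le k^{1/10}$, and $W(v,u)>0$ implies that $v$ and $u$ are compatible. Given $\pi$, the nontrivial factors of a good pair depend on different coordinates of $z$, so $\mathbb E_zW(v,u)=1$. Therefore

$$\mathbb E\Bigl[\frac1k\sum_{v,u}W(v,u)\Bigr]\ge0.9k.\tag{5}$$

*(loads)* Define the *loads* $\ell_v=\frac1k\sum_uW(v,u)$ and $\ell'_u=\frac1k\sum_vW(v,u)$. We claim that

$$\mathbb E\sum_v\ell_v^2\le4k\qquad\text{and}\qquad\mathbb E\sum_u(\ell'_u)^2\le4k.\tag{6}$$

It suffices to prove the first inequality. The second follows by exchanging $(A,\rho)$ with $(B,\lambda)$ and replacing $(\pi,z)$ by $(\pi^{-1},z\circ\pi_1^{-1})$, which has the same distribution.

Suppose first that $\lambda>k^{-1/2}$. A heavy row has load 0. For any other row $v$, define $S$ by $S(\pi x)=z_{x_1}A(v,x)$. Then $S$ has at most $k^{2/3}$ nonzero values, and $W(v,u)\le w(S,B(u,\cdot))$ for every $u$. By (R3) for $B$, we get $\ell_v\le2$, as required.

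Suppose now that $\lambda\le k^{-1/2}$. Call a triple $(v,u,u')$ *dependent* if $u=u'$, or if some block contains both a clash of $(v,u)$ and a clash of $(v,u')$. By (2) and (4), the expected number of dependent triples is at most

$$k^2+O(b^2k^2)+O(b\lambda k^3)=O(bk^{5/2}).$$

For every triple, $\mathbb E_z[W(v,u)W(v,u')]\le k^{1/10}$. If the triple is not dependent, the two factors involve disjoint sets of coordinates of $z$, and this expectation is at most 1. Hence

$$\mathbb E\sum_v\ell_v^2\le k^{-2}\bigl(k^3+O(bk^{13/5})\bigr)\le4k.$$

*(matching)* Suppose that $A$ and $B$ do not fit. Then, for every $\pi$ and $z$, the bipartite graph of pairs with $W>0$ has no matching of size $k/16$. By König's theorem it has a vertex cover of fewer than $k/16$ rows. The sum $\frac1k\sum_{v,u}W(v,u)$ is at most the total load of this cover, so the Cauchy–Schwarz inequality gives

$$\frac1k\sum_{v,u}W(v,u)\le\sqrt{\frac k{16}\Bigl(\sum_v\ell_v^2+\sum_u(\ell'_u)^2\Bigr)}.$$

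Taking expectations, and using (5), (6) and the concavity of the square root, we obtain $0.9k\le k/\sqrt2$. This is a contradiction. q.e.d.

**Proof (Proposition 6)**

*(a)* Take $\pi$, $z$ and the matching from Definition 6. Substitute

$$y\mapsto c,\qquad y^1_{j,\varepsilon}\mapsto c^1_{\pi_1(j),\,z_j\varepsilon},\qquad y^i_j\mapsto c^i_{\pi_i(j)}\quad(i\ge2).$$

If $v$ is matched with $u$, send $y^0_v$ to $c^0_u$. Send the other $15k/16$ variables $y^0_v$ to distinct spare constants.

This substitution is injective. It sends links to links, and the literals of unmatched rows to facts of $P_B$. An entry $(v,x)$ in a row matched with $u$ yields the fact $r(c^0_u,\bar c(\pi x,z_{x_1}A(v,x)))$. This fact is missing from $P_B$ only if $B(u,\pi x)=z_{x_1}A(v,x)$, which compatibility excludes.

For the remaining parts, let $Z\subseteq[k]\times X\times\{\pm1\}$ be fixed. By independence and the inequality $1-\rho\le(1-\rho/2)^2$,

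$$\mu_\rho\{A:A(v,x)\ne\varepsilon\text{ for all }(v,x,\varepsilon)\in Z\}\le(1-\rho/2)^{|Z|}\le e^{-\rho|Z|/2}.\tag{7}$$

*(b)* All examples $P_B$ have the same set of at most $n$ constants. So at most $n!$ substitutions into this set satisfy condition 1 of Definition 1. Fix one that works for some $B$. It maps $\mathrm{body}(D^+)$ to more than $31M/32$ distinct facts. At most $n$ of these are links, and at most $15M/16$ begin with a spare constant.

Since $a\ge2$, at least $M/32-n\ge M/64$ of them have the form $r(c^0_u,\bar c(x,\varepsilon))$ with $u\le k$. By (7), they all belong to $P_B$ with probability at most $e^{-\lambda M/128}$. Now sum over the substitutions.

*(c)* All clauses $C_A$ have the same variables, and there are at most $n!$ injections of these variables into the constants of $N$. Each injection maps the $M$ atoms $r(y^0_v,\bar y(x,\varepsilon))$ to distinct facts, of which at least $M/32$ are absent from $N$. By (7), $C_A$ contains none of the corresponding atoms with probability at most $e^{-\rho M/64}$. Now sum over the injections. q.e.d.

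**Proof (Proposition 7)**

Put

$$h=\ln(4t\,n!),\qquad\lambda=\frac{128h}M,\qquad\rho=\frac b{10^4\lambda K}=\frac{bk}{64\cdot10^4\,h},\qquad\eta=n!\,e^{-\rho M/64}.$$

Since $h\ge\ln n!\ge bk$, we have $\rho\le1$. Also $\rho M=\Theta(n^{a+1}\ln n/h)=\Theta(\Phi(n,t))$, with constants independent of $\gamma$. If $t\le2^{\gamma n^a}$ and $n$ is large, then $h\le\gamma n^a$, because $\ln n!=o(n^a)$. We can therefore fix $\gamma$ so small that $\lambda\le1$ and $\rho M/128\ge\ln(2\,n!)$. The latter inequality gives $1/(2\eta)\ge e^{\rho M/128}$.

The *candidates* are the $\rho$-regular tables $A$. By Proposition 5(a), their total $\mu_\rho$-measure is at least $1/2$. Given a theory $T$ with at most $t$ clauses, an adversary answers as follows.

- Suppose that some short clause $D\in T$ covers an $n$-example, through a substitution $\sigma$. Then $N=D^+\sigma$ is a short $n$-example. It arises from the covered example by deleting facts, so $D$ still covers it. The adversary presents $N$ as negative and discards the candidates $A$ for which $C_A$ covers $N$. By Proposition 6(c), these have measure at most $\eta$.

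- Otherwise, only long clauses of $T$ cover any $n$-example. By Proposition 6(b), for $B$ drawn from $\mu_\lambda$, the theory covers $P_B$ with probability at most $t\,n!\,e^{-h}=1/4$. By Proposition 5(a), there is thus a $\lambda$-regular $B$ such that $T$ does not cover $P_B$. The adversary presents $P_B$ as positive. By Propositions 5(b) and 6(a), $C_A$ covers it for every candidate $A$, so none is discarded.

After any number $m<1/(2\eta)$ of rounds, some candidate $A$ remains. For the target $C_A$, all $m$ examples were labelled correctly and all were errors. Hence $R(n,t)\ge e^{\rho M/128}-1=\exp\Omega(\Phi(n,t))$. q.e.d.

**Proof (Theorem 1)**

The lower bound is Proposition 7. For the upper bound, run Algorithm 1 with $s=1+\lfloor\ln t/\ln n!\rfloor$. Its theories are subsets of $L_n$ with at most $(n!)^{s-1}\le t$ clauses. Since $s\ge(\ln n!+\ln t)/(2\ln n!)$, Proposition 3 gives

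$$\ln R(n,t)\le\ln(\Lambda s)+\frac{2\Lambda\ln n!}{\ln n!+\ln t}.$$

The second term is $O(\Phi(n,t))$. For $t\le2^{n^a}$ the first term is $O(\ln n)$, while $\Phi(n,t)=\Omega(n\ln n)$. q.e.d.

**Proof (Corollary 1)**

*(a)* In this range $\Phi(n,t)=\Theta(n^a)$.

*(b)* Let $Q=\sqrt{n^{a+1}\ln n}$ and $t_0=\lceil e^Q\rceil$. Since $a\ge2$, we have $n\ln n=o(Q)$ and $Q=o(n^a)$. Theorem 1 therefore gives $\ln R(n,t_0)=\Theta(Q)$, which proves the upper bound. For the lower bound, either $t\ge t_0$, or $t<t_0$ and then $R(n,t)\ge R(n,t_0)$.

*(c)* If the synthesizer always makes at most $m$ errors, it never holds more than $m$ clauses. Thus $\max\{m,R(n,m)\}=m$, and (b) applies. q.e.d.

**Proof (Proposition 8)**

The only property of coverage used in the proof of Proposition 1 is invariance under renaming of constants, so that proposition also holds for θ-subsumption. Run Algorithm 1 with $s=\Lambda$, replacing $T_s(V)$ by any theory that covers exactly the examples accepted by the array $(C_{ij})$. As in Proposition 3, there are at most $e\Lambda^2=O(n^{2a})$ errors. It remains to give such a theory of polynomial size.

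*(a)* For each row $i$, rename the variables of $C_{i1},\dots,C_{is}$ apart, except for $y_1$. Join their bodies into one clause with head $p(y_1)$.

*(b)* Proceed as in (a), and add an inequation between any two distinct variables that come from the same $C_{ij}$.

*(c)* Use the clauses $q_{ij}(y_1)\leftarrow\mathrm{body}(C_{ij})$ and, for each row $i$, the clause $p(y_1)\leftarrow q_{i1}(y_1),\dots,q_{is}(y_1)$. The latter has a single variable, so object identity places no constraint on it.

Each of these theories has $O(\Lambda^3)$ literals. q.e.d.
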